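# Multiplier estimates of the forward-backward penalty scheme: a sharp threshold and its dependence on the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The forward-backward penalty scheme with extrapolation of Artsawang and Ungchittrakool seeks a zero of $A+N_{\mathbf{zer}(B)}$, where $A$ is maximally monotone and $B$ is cocoercive. We ask whether the vectors $\beta_nB(x_n)$ that it computes approach the multiplier estimates of the classical penalty method, which solves every penalized problem exactly. We take $\beta_n=1/\lambda_n=n^a$ with $0<a\le1$, a cocoercivity parameter larger than one, and slowly varying extrapolation parameters in $[0,1/2]$. We also impose an interiority and a coercivity condition on $A$. The answer is then affirmative for all problems in Hilbert spaces if and only if $a<1/4$, and for all finite-dimensional problems if and only if $a\le1/4$. In $\mathbb R^N$ it is affirmative for $a<\frac14+\frac1{32N-4}$, and negative for some problem when $N\ge13$ and $a>\frac14+\frac2{N-2}$.

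*Key words and phrases.* Forward-backward penalty method, monotone inclusion, Lagrange multiplier, dual convergence.

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space, let $A:\mathcal H\rightrightarrows\mathcal H$ be maximally monotone, and let $B:\mathcal H\to\mathcal H$ be cocoercive with parameter $\omega>0$. Suppose that $\mathcal C:=\mathbf{zer}(B)\ne\emptyset$, and consider the inclusion

$$0\in A(x)+N_{\mathcal C}(x).\tag{1.1}$$

A point $x$ solves (1.1) exactly when some $p\in N_{\mathcal C}(x)$ satisfies $-p\in A(x)$. We call such a vector $p$ a *multiplier* at $x$. For example, minimizing a convex function $f$ subject to $Lx=\mathbf b$ corresponds to $A=\partial f$ and $B(x)=L^*(Lx-\mathbf b)$. A Lagrange multiplier $\nu$ then gives $p=L^*\nu$.

The classical penalty method finds, for large $\beta$, a solution $x(\beta)$ of

$$0\in A(x)+\beta B(x),\tag{1.2}$$

and it estimates a multiplier by $p(\beta):=\beta B(x(\beta))$. Artsawang and Ungchittrakool [3] perform just one step for each value of the penalty parameter:

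$$(\mathbf{NFBP})\qquad y_n=J_{\lambda_nA}\big(x_n-\lambda_n\beta_nB(x_n)\big),\qquad x_{n+1}=y_n+\alpha_n(y_n-x_n).\tag{1.3}$$

For $\alpha_n=0$ this is the scheme of Attouch, Czarnecki and Peypouquet [4]; see also Boţ and Csetnek [8]. Under the hypotheses of [3], which include $\{\lambda_n\}\in\ell^2\setminus\ell^1$, weighted averages of the iterates converge weakly, $B(x_n)\to0$, and the steps are square summable. Since $\beta_n\to\infty$, these results leave the product

$$p_n:=\beta_nB(x_n)$$

undetermined.

**Question.** When does one step per penalty parameter give the same multiplier estimates as solving (1.2) exactly?

We call a run of (1.3) *dual consistent* if $\|p_n-p(\beta_n)\|\to0$. We answer the question for $\beta_n=1/\lambda_n=n^a$ under Assumption 3.1 below. That assumption consists of the interiority condition of [3], conditions on the parameters, and a coercivity condition.

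- The step length, which is the stopping quantity in [3], is $O(n^{-1/2})$, and $\|p_n-p(\beta_n)\|=O(n^{a-1/4})$. Thus $a<1/4$ suffices in every Hilbert space (Theorem 4.1).
- In dimension $N$, it suffices that $a<\frac14+\frac1{32N-4}$ (Theorem 4.2).
- In dimension $N\ge13$, dual consistency can fail whenever $a>\frac14+\frac2{N-2}$ (Theorem 6.1).
- In infinite dimension, it can fail at $a=1/4$ (Theorem 6.2).

So the critical exponent in $\mathbb R^N$ exceeds $1/4$ by an amount of exact order $1/N$. The counterexamples have a single linear constraint, and they exist for every sequence $\{\alpha_n\}\subset[0,1/2]$. They cover the whole range $1/2<a\le1$ of exponents admitted in [3].

The closest earlier results that we know concern convex programming. Alvarez and Cominetti [2] prove dual convergence of a proximal exponential penalty method for linear programs. Alvarez, Carrasco and Champion [1] treat nonlinear programs and deduce dual convergence from the behavior of the objective values. Rates for objective values and feasibility of one-step methods are given in [14] and [6], and [7] studies a convex objective over the solutions of a monotone inclusion. In (1.1) there need not be any objective function. We know of no earlier result on the convergence of $\{p_n\}$ in that generality.

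Some of our tools are familiar. Lemma 3.1 is the computation behind the averagedness of the forward-backward map [11]. The order $n^{-1/2}$ for iterates of a fixed resolvent goes back to Brézis and Lions [9], and slow rotations are the standard source of matching lower bounds [12, 13]. Here the map changes at every step, and its fixed points may move erratically. We control that change by summation by parts. The dependence on $N$ comes from the recurrence of bounded orbits.

## 2. Notations and preliminaries

We write $J_A=(I+A)^{-1}$, $t^+=\max\{t,0\}$ and $\Delta v_n=v_{n+1}-v_n$. The closed unit ball is $\mathbb B$. In Sections 3 and 4, $c$ denotes constants that do not depend on the indices. Cocoercivity means that
$$\langle B(x)-B(x'),x-x'\rangle\ge\omega\|B(x)-B(x')\|^2\quad\text{for all }x,x'\in\mathcal H.$$

We use the following facts from [5].

- A continuous monotone map defined on $\mathcal H$ is maximally monotone.
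- The sum of two maximally monotone operators is maximally monotone if the domain of one meets the interior of the domain of the other.
- A maximally monotone operator is locally bounded in the interior of its domain, and its graph is sequentially closed for the weak-strong topology.
- A maximally and strongly monotone operator has a single-valued Lipschitz inverse defined on $\mathcal H$.

## 3. Technical lemmas

**Assumption 3.1.**

(I) $\mathcal C\cap\operatorname{int}\mathbf{Dom}(A)\ne\emptyset$.

(II) $\lambda_n=n^{-a}$ and $\beta_n=n^a$ with $0<a\le1$. Moreover $\omega>1$, $0\le\alpha_n\le1/2$ and $|\Delta\alpha_n|=O(1/n)$.

(III) There are $u\in\mathcal C$ and $R>0$ such that $\langle v,x-u\rangle\ge0$ whenever $v\in A(x)$ and $\|x-u\|\ge R$.

**Remark 3.1.** (i) Parameters $\lambda_n=\lambda n^{-a}$ and $\beta_n=\beta n^a$ with $\lambda\beta<\omega$ reduce to (II) on replacing $A,B$ by $\lambda A,\lambda\beta B$. The five positive sequences $\{\alpha_n\}$ tested in [3] satisfy (II) for $n\ge3$. Finitely many initial terms do not affect Sections 4 and 5.

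(ii) Given (I), condition (III) holds if $\mathbf{Dom}(A)$ is bounded, if $A$ is strongly monotone, or if $A=\partial f$ with $f$ coercive. No condition on the Fitzpatrick function of $B$ is imposed.

Throughout, put
$$\rho_n=1+\alpha_n,\qquad b_n=B(x_n),\qquad d_n=x_n-y_n,\qquad q_n=d_n-b_n.$$
Then $q_n\in\lambda_nA(y_n)$ and $x_{n+1}=x_n-\rho_nd_n=T_nx_n$, where $T_n=I+\rho_n\big(J_{\lambda_nA}(I-B)-I\big)$.

**Lemma 3.1.** *Let $\omega>1$. There is $\kappa>0$ such that, for $\rho\in[1,3/2]$, $x,x',D\in\mathcal H$, $X=x-x'$ and $Y=B(x)-B(x')$,*

$$\langle D-Y,X-D\rangle\le\langle D,X\rangle-\tfrac\rho2\|D\|^2-\kappa\big(\|D\|^2+\|Y\|^2\big).\tag{3.4}$$

*If the left side is nonnegative, then*

$$\kappa\|Y\|^2\le\|D\|\|X\|\qquad\text{and}\qquad\|X-\rho D\|^2+\kappa\|Y\|^2\le\|X\|^2.\tag{3.5}$$

*In particular,*

$$\|T_nx-T_nx'\|^2+\kappa\|B(x)-B(x')\|^2\le\|x-x'\|^2.\tag{3.6}$$

*Proof.* By cocoercivity, the left side of (3.4) is at most
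$$\langle D,X\rangle-\|D\|^2+\|D\|\|Y\|-\omega\|Y\|^2.$$
We have $1-\rho/2\ge1/4$, and the form $s^2/4-st+\omega t^2$ is positive definite. This gives (3.4), and (3.5) follows by expanding the square.

For (3.6), let $D$ be the difference of the values of $I-J_{\lambda_nA}(I-B)$ at $x$ and $x'$. The left side of (3.4) is then nonnegative because $A$ is monotone. ∎

**Lemma 3.2.** *Under Assumption 3.1 the following statements hold.*

(i) *The sequences $\{x_n\},\{y_n\},\{b_n\},\{d_n\},\{q_n\}$ are bounded.*

(ii) *For each $\beta>0$, (1.2) has a solution $x(\beta)\in u+R\mathbb B$. The vector $p(\beta)$ is the same for all solutions.*

(iii) *$\|q_n\|+\|b_n\|\le c(\lambda_n+\|d_n\|)$.*

*Proof.* (i) If $\|y_n-u\|\ge R$, then $\langle q_n,y_n-u\rangle\ge0$. So (3.5) with $x'=u$ and $D=d_n$ gives $\|x_{n+1}-u\|\le\|x_n-u\|$. Otherwise $\|x_{n+1}-u\|\le\frac32R+\frac12\|x_n-u\|$. Hence $\{x_n\}$ is bounded. The other bounds follow because $B$ is Lipschitz and $\rho_nd_n=-\Delta x_n$.

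(ii) For $\varepsilon>0$, the solution $z$ of $-\varepsilon(z-u)\in A(z)+\beta B(z)$ satisfies $\|z-u\|<R$ by (III). A weak cluster point as $\varepsilon\to0$ solves (1.2). Two solutions $x,x'$ satisfy $\langle B(x)-B(x'),x-x'\rangle\le0$, so $B(x)=B(x')$.

(iii) Choose $u_0\in\mathcal C$ and $r>0$ such that $u_0+r\mathbb B\subset\mathbf{Dom}(A)$ and $A$ is bounded on this ball. Comparing $y_n$ with the points of the ball gives
$$r\|q_n\|\le\langle q_n,y_n-u_0\rangle+c\lambda_n.$$
Moreover,
$$\langle q_n,y_n-u_0\rangle=\langle d_n,y_n-u_0\rangle-\langle b_n,x_n-u_0\rangle+\langle b_n,d_n\rangle\le c\|d_n\|.$$
Finally, $b_n=d_n-q_n$. ∎

The next lemma shows that the variation of the parameters costs only $O(1/m)$ after step $m$.

**Lemma 3.3.** *Under Assumption 3.1, put $\delta_k^2=\|\Delta d_k\|^2+\|\Delta b_k\|^2$. Then, for $m\le n$,*

$$\|d_n\|^2+\frac\kappa2\sum_{k=m}^{n-1}\delta_k^2\le\|d_m\|^2+\frac cm.\tag{3.7}$$

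*Proof.* Let $e_k=1-\lambda_{k+1}/\lambda_k$. Monotonicity of $A$ gives $\langle\Delta q_k+e_kq_k,\Delta y_k\rangle\ge0$.

Apply (3.4) with $x=x_{k+1}$, $x'=x_k$, $D=\Delta d_k$ and $\rho=\rho_k$. Its left side is $\langle\Delta q_k,\Delta y_k\rangle$. Since $X=-\rho_kd_k$, its right side is $-\frac{\rho_k}2\Delta\|d_k\|^2-\kappa\delta_k^2$. Therefore

$$\Delta\|d_k\|^2+\kappa\delta_k^2\le\gamma_k\langle q_k,\Delta y_k\rangle,\qquad\gamma_k:=2e_k/\rho_k.\tag{3.8}$$

By (II), $\gamma_k=O(1/k)$ and $|\Delta\gamma_k|=O(1/k^2)$. Summation by parts and Lemma 3.2(i) give

$$\begin{aligned}\sum_{k=m}^{n-1}\gamma_k\langle q_k,\Delta y_k\rangle&=\gamma_n\langle q_n,y_n\rangle-\gamma_m\langle q_m,y_m\rangle-\sum_{k=m}^{n-1}\langle\gamma_k\Delta q_k+(\Delta\gamma_k)q_{k+1},y_{k+1}\rangle\\&\le\frac cm+c\sum_{k=m}^{n-1}\frac{\delta_k}k\le\frac cm+\frac\kappa2\sum_{k=m}^{n-1}\delta_k^2.\end{aligned}$$

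Summing (3.8) proves (3.7). ∎

## 4. Convergence results for monotone inclusion problem

**Theorem 4.1.** *Under Assumption 3.1,*

$$\|d_n\|^2+\sum_{k\ge n}\|\Delta b_k\|^2=O(1/n).\tag{4.9}$$

*Consequently,*
$$\|x_{n+1}-x_n\|=O(n^{-1/2})\qquad\text{and}\qquad\|p_n-p(\beta_n)\|=O(n^{a-1/4}).$$
*In particular, every run is dual consistent if $a<1/4$.*

*Proof.* Put $Z_n=n\|d_n\|^2$. Since $\rho_kd_k=x_k-x_{k+1}$, summation by parts and (3.7) give

$$\sum_{k=n}^{2n-1}\|d_k\|^2\le\langle d_n,x_n\rangle-\langle d_{2n},x_{2n}\rangle+\sum_{k=n}^{2n-1}\langle\Delta d_k,x_{k+1}\rangle\le c+c\Big(n\sum_{k=n}^{2n-1}\delta_k^2\Big)^{1/2}\le c\big(1+\sqrt{Z_n}\big).$$

By (3.7) again, $\|d_{2n}\|^2\le\|d_k\|^2+c/n$ for $n\le k<2n$. Hence $Z_{2n}\le c(1+\sqrt{Z_n})$, and so $\{Z_{2^j}\}$ is bounded. Inequality (3.7) now yields (4.9) for all $n$, and with it the bound on the step length.

Next, $-B(x(\beta_n))\in\lambda_nA(x(\beta_n))$. So (3.5) applies with $x=x_n$, $x'=x(\beta_n)$ and $D=d_n$, and gives
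$$\|b_n-B(x(\beta_n))\|^2\le c\|d_n\|\le cn^{-1/2}.$$
Taking square roots and multiplying by $\beta_n$ completes the proof. ∎

Exponents $a\le1/2$ are excluded in [3]. The next proposition shows that the scheme still solves (1.1) for $a<1/2$, in the sense of cluster points and without averaging.

**Proposition 4.1.** *Let Assumption 3.1 hold with $a<1/2$. Then $\{(x_n,p_n)\}$ is bounded, and each of its weak cluster points consists of a solution of (1.1) and a multiplier at that solution.*

*Proof.* Boundedness follows from Lemma 3.2 and (4.9). Let $(\bar x,\bar p)$ be a weak cluster point. Since $b_n\to0$, we have $\bar x\in\mathcal C$.

Take $v\in A(z)$ and $u'\in\mathcal C$. We have $\beta_nd_n-p_n\in A(y_n)$, $\beta_nd_n\to0$ and $\langle p_n,x_n-u'\rangle\ge0$. Hence
$$0\le\langle v+p_n-\beta_nd_n,z-y_n\rangle\le\langle v,z-x_n\rangle+\langle p_n,z-u'\rangle+o(1).$$
In the limit, $\langle v,z-\bar x\rangle+\langle\bar p,z-u'\rangle\ge0$. Taking $u'=\bar x$ gives $-\bar p\in A(\bar x)$ by maximality. Taking then $(z,v)=(\bar x,-\bar p)$ gives $\bar p\in N_{\mathcal C}(\bar x)$. ∎

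In finite dimension, recurrence improves the exponent of Theorem 4.1.

**Theorem 4.2.** *Let Assumption 3.1 hold with $a\le1/2$, and let $\dim\mathcal H=N<\infty$. Then*
$$\|p_n-p(\beta_n)\|=O\big(n^{a-\frac14-\frac a{8N}}\big).$$
*In particular, every run is dual consistent if $a<\frac14+\frac1{32N-4}$.*

*Proof.* Put
$$\sigma=\frac a{4N},\qquad m=\lceil n^{1/2-\sigma}\rceil,\qquad H=\lceil n^{(1+a)/2-\sigma}\rceil.$$
Take $n$ so large that $m\le H\le n/2$. Write $T=T_n$, $\bar x=x(\beta_n)$ and $\bar b=B(\bar x)$, so that $T\bar x=\bar x$.

Let $|k-n|\le H$. We have $y_k=J_{\lambda_nA}(y_k+\lambda_nq_k/\lambda_k)$ and $x_k-b_k=y_k+q_k$. Therefore
$$\|J_{\lambda_nA}(x_k-b_k)-y_k\|\le|\lambda_n/\lambda_k-1|\,\|q_k\|.$$
Both $|\lambda_n/\lambda_k-1|$ and $|\rho_k-\rho_n|$ are at most $cH/n$. Both $\|q_k\|$ and $\|d_k\|$ are at most $c\lambda_n$, by Lemma 3.2(iii) and (4.9). It follows that

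$$\|x_{k+1}-Tx_k\|\le cH\lambda_n/n\le cn^{-2\sigma}/H.\tag{4.10}$$

The points $x_{n-im}$, $0\le i\le H/m$, lie in a fixed ball of an $N$-dimensional space. So two of them, say $x_l$ and $x_{l+h}$ with $m\le h\le H$, are at distance at most
$$c(m/H)^{1/N}\le cn^{-2\sigma}.$$
Advance both by $n-l\le H$ steps. Since $T$ is nonexpansive, (4.10) gives $\|x_{n+h}-x_n\|\le cn^{-2\sigma}$.

By (3.6), (4.10) and boundedness,
$$\kappa\sum_{k=n}^{n+h-1}\|b_k-\bar b\|^2\le\|x_n-\bar x\|^2-\|x_{n+h}-\bar x\|^2+cn^{-2\sigma}\le cn^{-2\sigma}.$$
Thus $\|b_k-\bar b\|^2\le cn^{-2\sigma}/m$ for some $k$ with $n\le k<n+m$. For this $k$, the Cauchy–Schwarz inequality and (4.9) give $\|b_k-b_n\|^2\le cm/n$.

Both bounds are $O(n^{-1/2-\sigma})$. Hence $\|b_n-\bar b\|=O(n^{-1/4-\sigma/2})$, and multiplying by $\beta_n$ proves the theorem. ∎

## 5. Applications to constrained convex minimization problem

Let $L$ be a bounded linear map from $\mathcal H$ to a Hilbert space, with $\|L\|<1$. Let $K$ be a closed convex subset of that space which meets the range of $L$. Take
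$$g(x)=\tfrac12\operatorname{dist}(Lx,K)^2,\qquad B=\nabla g=L^*(I-P_K)L.$$
Then $\mathcal C=L^{-1}(K)$, and $B$ is cocoercive with a parameter larger than one. For $A=\partial f$, this is the setting for minimizing $f$ subject to $Lx\in K$.

Call $(x,\nu)$ a *Kuhn–Tucker pair* if $-L^*\nu\in A(x)$ and $\nu\in N_K(Lx)$.

**Corollary 5.1.** *Let Assumption 3.1 hold for this $B$, and suppose that a Kuhn–Tucker pair exists. Suppose also that $a<1/4$, or that $\dim\mathcal H=N$ and $a<\frac14+\frac1{32N-4}$. Then $\beta_n\nabla g(x_n)\to L^*\nu^*$ in norm, where $\nu^*$ is the unique vector of least norm that occurs in a Kuhn–Tucker pair.*

*Proof.* By Section 4, it suffices to show that $\nu(\beta):=\beta(I-P_K)Lx(\beta)\to\nu^*$. This is Browder's argument [10], applied to the dual variable.

The Kuhn–Tucker pairs are the zeros of the maximally monotone operator
$$\mathcal M(x,\nu)=\big(A(x)+L^*\nu\big)\times\big(N_K^{-1}(\nu)-Lx\big),$$
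and $(0,-\nu(\beta)/\beta)\in\mathcal M(x(\beta),\nu(\beta))$. Monotonicity gives $\langle\nu(\beta),\nu(\beta)-\hat\nu\rangle\le0$ for every pair $(\hat x,\hat\nu)$. Thus $\nu(\beta)$ is bounded, and every weak cluster point $(\bar x,\bar\nu)$ as $\beta\to\infty$ is a Kuhn–Tucker pair.

Taking $\hat\nu=\bar\nu$ shows that the convergence to $\bar\nu$ along the subsequence is strong. Hence $\langle\bar\nu,\bar\nu-\hat\nu\rangle\le0$ for every $\hat\nu$. This determines $\bar\nu$ uniquely and shows that it has least norm. ∎

For these exponents the corollary applies to feasible basis pursuit problems, the test problems of [3], where $f=\|\cdot\|_1$ and $K=\{\mathbf b\}$.

## 6. Counterexamples

In this section $\lambda_n=1/\beta_n=n^{-a}$, and $\{\alpha_n\}\subset[0,1/2]$ is arbitrary. In both constructions, a slowly rotating point avoids a half-space for a long time and then enters it. Its entry briefly drives the multiplier estimate away from $p(\beta)$.

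### 6.1. Common ingredients

Let $\mathcal H=\mathcal U\times\mathbb R$ and $B(u,\zeta)=(0,\zeta/2)$. This is the setting of Section 5 with one linear constraint and $\omega=2$.

Write $x_k=(u_k,\zeta_k)$ and $y_k=(w_k,\eta_k)$, and take $\zeta_1=1$. Let $-\mu_k$ be the last coordinate of $q_k/\lambda_k\in A(y_k)$. Our operators will satisfy $0\le\mu_k\le5$. We have
$$\eta_k=\zeta_k/2+\lambda_k\mu_k,\qquad\zeta_{k+1}=(1-\rho_k/2)\zeta_k+\rho_k\lambda_k\mu_k.$$
Thus $0<\zeta_{k+1}\le\zeta_k/2+8\lambda_k$, and there is an absolute constant $E\ge1$ such that

$$\lambda_k\mu_k<\eta_k\le E\lambda_k,\qquad\|p_{k+1}\|\ge\mu_k/2.\tag{6.11}$$

Both operators contain the subdifferential of a function

$$W(u,\zeta)=4\sup\{0,\ \ell_1(u)-\zeta,\ \ell_2(u)-\zeta,\dots\},\qquad\ell_j(u)=\varepsilon_j(\langle u,\phi_j\rangle-\vartheta_j),$$

where $\|\phi_j\|=1$, $\vartheta_j>0$ and $\varepsilon_j\downarrow0$. This function is convex, Lipschitz and minimal at $0$. Near any point with $\zeta>0$ it is a finite maximum. So its subgradient used at step $k$ has the form
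$$4\sum_j\tau_{j,k}(\varepsilon_j\phi_j,-1),\qquad\tau_{j,k}\ge0,\qquad\sum_j\tau_{j,k}\le1.$$
Here $\tau_{j,k}=0$ unless $\ell_j(w_k)\ge\eta_k>0$. In particular, the first component belongs to $4\sum_j\tau_{j,k}\partial\ell_j^+(w_k)$.

If some $\ell_j(w_k)$ exceeds $\eta_k$, the weights sum to one. The rest of $A$ will contribute a nonnegative amount to $\mu_k$. Hence, by (6.11),

$$\ell_j(w_n)>E\lambda_n\quad\Longrightarrow\quad\|p_{n+1}\|\ge2.\tag{6.12}$$

Put $s_k=\sum_{i<k}\rho_i\lambda_i$ and $t_k=s_k+\lambda_k$. Since $\Delta t_k\ge\lambda_{k+1}$, for every $T>0$ we have

$$\sum_{k\le n,\ t_n-t_k<T}\lambda_k\le T+1.\tag{6.13}$$

We shall also use the following identity, valid when $u=w+\lambda v$:

$$\|u-\rho\lambda v\|^2=\|u\|^2-2\rho\lambda\langle v,w\rangle-\rho(2-\rho)\|u-w\|^2.\tag{6.14}$$

**Lemma 6.1.** *For $m\le k\le n$, let $u_k-w_k\in\lambda_kF_k(w_k)$ and $u_{k+1}=u_k+\rho_k(w_k-u_k)$, where each $F_k$ is monotone. Let $S$ be skew-adjoint with $\|S\|\le\Omega$. Put $z(s)=e^{-(s-s_m)S}\bar u$ and $z_k=z(t_k)$. If $Sz_k+f_k\in F_k(z_k)$ for these $k$, then*

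$$\|w_n-z_n\|\le\|u_m-\bar u\|+\sum_{k=m}^n\big(\|\bar u\|\Omega^2\lambda_k^2+2\lambda_k\|f_k\|\big).$$

*Proof.* Put $v=Sz_k+f_k$, $u^-=z_k+\lambda_kv$ and $u^+=z_k-\alpha_k\lambda_kv$. Apply (6.14) to differences, once with $\rho=1$ and once with $\rho=\rho_k$. By monotonicity, both $\|w_k-z_k\|$ and $\|u_{k+1}-u^+\|$ are at most $\|u_k-u^-\|$.

By Taylor's formula at $t_k$, both $\|u^--z(s_k)\|$ and $\|u^+-z(s_{k+1})\|$ are at most $\frac12\|\bar u\|\Omega^2\lambda_k^2+\lambda_k\|f_k\|$. Summing over $k$ proves the estimate. ∎

### 6.2. Finite dimension

**Theorem 6.1.** *Let $N\ge13$ and $\frac14+\frac2{N-2}<a\le1$. There are a maximally monotone operator $A$ on $\mathbb R^N$, with full domain and $0\in A(0)$, and an initial point such that*
$$p(\beta)=0\ \text{ for all }\beta>0,\qquad\limsup_{n\to\infty}\|p_n\|\ge2.$$
*Conditions (I) and (III) hold. If $a\le1/2$, then $\{p_n\}$ has no limit.*

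*Proof.* Put $d=\lfloor(N-1)/2\rfloor\ge6$ and $a_0=\frac14+\frac1d$, so that $a_0<\min\{a,1/2\}$. We work with $\mathcal U=\mathbb R^{2d}$ and $\|u_1\|=1$. If $N$ is even, add a coordinate on which both operators vanish.

*Step 1: a rotation that vanishes near the origin.* Let $n\ge3$, and let $S$ be skew-adjoint with $\|S\|\le\Omega$, where $1/n\le\Omega\le1$. Put
$$r=n^{-3},\qquad\sigma=n^{-4},\qquad M=S+\sigma I,$$
$$\Pi=\big(M^{-1}+r\,\partial\|\cdot\|\big)^{-1},\qquad G=\Pi+\sigma\,\partial\operatorname{dist}(\cdot,r\mathbb B).$$
Since $M^{-1}$ is strongly monotone, $\Pi$ is a continuous monotone map on $\mathcal U$. It vanishes on $r\mathbb B$, and $\Pi u\in M(u+r\mathbb B)$ for every $u$. Consequently $0\in G(u)$ on $r\mathbb B$, and every $v\in G(u)$ satisfies

$$\|v\|\le5\Omega\|u\|,\qquad\langle v,u\rangle\ge\sigma r\ \text{ if }\|u\|>r,\qquad\|v-Su\|\le n^{-2}\ \text{ if }\|u\|\le1.\tag{6.15}$$

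*Step 2: the operator.* At stage $j$ we choose an integer $n_j>n_{j-1}$, where $n_0=1$, an operator $G_j$ as in Step 1 with $n=n_j$, and a function $\ell_j$. The choices will satisfy

$$r_j\le\vartheta_j\le1,\qquad5\Omega_j+4\varepsilon_j/\vartheta_j\le2^{-j-2}n_{j-1}^{-2},\tag{6.16}$$

and the $\varepsilon_j$ will decrease. Define
$$A(u,\zeta)=\Big(\sum_j\Pi_ju,\,0\Big)+\partial\Phi(u,\zeta),\qquad\Phi(u,\zeta)=\sum_j\sigma_j\operatorname{dist}(u,r_j\mathbb B)+W(u,\zeta).$$
The series converge uniformly on bounded sets. So $A$ is maximally monotone with full domain, and $0\in A(0)$. This gives (I), (III) and $p(\beta)=0$.

*Step 3: the starting point of stage $j$.* Use primes for the run of the operator built from the stages $i<j$, with the same initial point. We claim that
$$0<\|u'_m\|\le r_{j-1}\quad\text{for some }m.$$
For $j=1$, set $r_0=1$ and $m=1$.

For $j\ge2$, we have $u_k'-w_k'=\lambda_kv_k$, where $v_k$ is a value at $w_k'$ of the monotone operator
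$$\sum_{i<j}\big(G_i+4\tau'_{i,k}\partial\ell_i^+\big).$$
This operator contains $0$ at every point of $r_{j-1}\mathbb B$. By (6.15) and (6.16), $\|v_k\|\le\|w_k'\|/4$. By (6.14), $\|w'_k\|\le\|u'_k\|\le1$. Hence $\|\Delta u_k'\|\le\frac38\|u_k'\|$, and $u_k'$ never vanishes.

Whenever $\|w_k'\|>r_{j-1}$, the quantity $\|u_k'\|^2$ decreases by at least $2\lambda_k\sigma_{j-1}r_{j-1}$. Since $\sum\lambda_k=\infty$, there is $k$ with $\|w_k'\|\le r_{j-1}$. By monotonicity, $v_k$ is then normal to $r_{j-1}\mathbb B$ at $w_k'$, so $v_k=\gamma w_k'$ with $0\le\gamma\le1/4$. Thus $u_{k+1}'=(1-\alpha_k\lambda_k\gamma)w_k'$ lies in the ball, which proves the claim.

*Step 4: the choices at stage $j$.* Fix this $m$, and put $\bar u=u_m'$ and $\theta=\|\bar u\|$. For a large integer $n=n_j$, put
$$P=n^{1/(2d)},\qquad\Omega=\lambda_nP^3\log^2n,\qquad\varepsilon=\frac{\Omega}{P\log n},\qquad\vartheta=\Big(1-\frac1{3dP^2}\Big)\theta.$$
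We have $a>a_0\ge\frac5{2d}$, $\sum_{k\le n}\lambda_k^2=O(n^{1-2a_0})$ and $t_n=O(n^{1-a_0})$. Therefore, as $n\to\infty$,

$$\Omega=o(P^{-2}),\qquad\Omega^2\sum_{k\le n}\lambda_k^2=o(P^{-2}),\qquad\Omega t_n=o(P^{d-1}).\tag{6.17}$$

For large $n$, the conditions of Step 2 hold and $\varepsilon<\eta_k'$ for all $k<m$.

Split $\mathcal U$ into $d$ orthogonal planes on each of which $\bar u$ has a projection of length $\theta/\sqrt d$. Let $S$ generate rotations in these planes with frequencies $\Omega P^{-l}$, $0\le l<d$. Define $z_k$ as in Lemma 6.1, and put $\phi=z_n/\theta$. These data determine $G_j$ and $\ell_j$. We have
$$\langle z_k,\phi\rangle=\frac\theta d\sum_{l=0}^{d-1}\cos\big(\Omega P^{-l}(t_n-t_k)\big).$$
If $t_n-t_k\ge1/(P\Omega)$, then by (6.17) one of the arguments lies in $[1/P,1]$. Since $1-\cos t\ge t^2/3$ on $[0,1]$, it follows that

$$\ell_j(z_k)\le0\qquad\text{whenever }t_n-t_k\ge1/(P\Omega).\tag{6.18}$$

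*Step 5: the run of the full operator.* The following estimates are uniform over all later choices that satisfy Step 2.

For $k<m$ and $i\ge j$, we have $\ell_i(w_k')\le\varepsilon<\eta_k'$. So $W$ agrees at $y_k'$ with its truncation, and subgradients of the truncation there are subgradients of $W$. The operators $G_i$ with $i\ge j$ contribute at most $5\Omega+n^{-2}$ at $w_k'$. Hence $\|T_kx_k'-x'_{k+1}\|\le\frac32(5\Omega+n^{-2})$. Since $T_k$ is nonexpansive, $\|u_m-\bar u\|=O(\Omega)$.

Now apply Lemma 6.1 with
$$F_k=\sum_i\Pi_i+\partial\Big(\sum_i\sigma_i\operatorname{dist}(\cdot,r_i\mathbb B)\Big)+4\sum_i\tau_{i,k}\partial\ell_i^+.$$
At $z_k$, the stages contribute as follows.

- The stages $i<j$ can contribute $0$, because $\|z_k\|=\theta\le r_{j-1}$.
- The stages $i>j$ contribute at most $n^{-2}$, by (6.16).
- The operator $G_j$ contributes $Sz_k$ up to an error $n^{-2}$.
- The term $\ell_j^+$ contributes at most $4\varepsilon$, and it can contribute $0$ when (6.18) applies.

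By (6.13) and (6.17),
$$\|w_n-\theta\phi\|\le O(\Omega)+\Omega^2\sum_{k\le n}\lambda_k^2+\frac4n+8\varepsilon\Big(1+\frac1{P\Omega}\Big)=o(P^{-2}).$$
So, if $n$ is chosen large enough,
$$\ell_j(w_n)\ge\frac{\varepsilon\theta}{6dP^2}=\frac{\theta}{6d}\lambda_n\log n>E\lambda_n.$$
By (6.12), $\|p_{n_j+1}\|\ge2$ for every $j$.

Finally, $T_n0=0$, so (3.6) gives $\sum\lambda_n^2\|p_n\|^2<\infty$. If $a\le1/2$, this forces $\liminf\|p_n\|=0$. ∎

**Remark 6.1.** If $a>1/2$ and $0<\alpha_n\to0$, this example satisfies the hypotheses of [3]. Indeed, $B=\nabla g$ with $g=\zeta^2/4$, and the series in [3, Assumption 5.5(c)] equals $\|p\|^2\sum n^{-2a}$.

### 6.3. The endpoint in infinite dimension

At $a=1/4$, rotations whose amplitudes tend to zero no longer suffice. We use the growth of the penalty parameter itself to create infinitely many rotations of comparable amplitude, one after another.

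**Theorem 6.2.** *Let $a=1/4$. There are a maximally monotone operator $A$ on a separable Hilbert space, satisfying (I) and (III), and an initial point such that*
$$\|p(\beta)\|\le1\ \text{ for all }\beta>0,\qquad\limsup_{n\to\infty}\|p_n\|\ge2.$$

*Proof.* Regard $\mathcal V=L^2([-1,1],dt/2;\mathbb C)$ as a real Hilbert space. Let $S_0$ be multiplication by $it$, and let $\chi$ be the constant function $1$. Then $\langle e^{-sS_0}\chi,\chi\rangle=(\sin s)/s$.

Take $\mathcal U=\bigoplus_{j\ge1}\mathcal V$, with components $u^j$, and take $u_1=0$. Fix an integer $Q>(8E)^4$, and put
$$\Theta=8Q,\qquad\delta=\frac1{72\Theta},\qquad\theta=\frac{3\sqrt E}\delta.$$
Then $s_{Qk}+2\le\Theta s_k$ for $k\ge2$.

At stage $j$ we choose a large integer $k_j$, and then a much larger integer $n_j$. Put
$$m_j=Qk_j,\qquad c_j=2^{-j-1},\qquad\xi_j=\lambda_{k_j}/4,\qquad h_j=\theta/(c_js_{k_j}),$$
$$\Omega_j=\delta\lambda_{n_j},\qquad\sigma_j=n_j^{-2},\qquad\varepsilon_j=\delta\theta\Omega_j,\qquad\vartheta_j=\theta/2.$$
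Let $\phi_j$ be the vector $e^{-(t_{n_j}-s_{m_j})\Omega_jS_0}\chi$ in the $j$-th summand. Since $\lambda_ks_k\to\infty$, we may require that $\Theta\theta h_j\le\xi_j/2$. Define
$$A(u,\zeta)=\big((\Omega_jS_0u^j+\sigma_ju^j)_j,\,0\big)+\partial\Phi(u,\zeta),$$
$$\Phi(u,\zeta)=W(u,\zeta)-\zeta+\sum_jc_j\big(\zeta-\xi_j-h_j\langle u^j,\chi\rangle\big)^+.$$
This operator is maximally monotone, $(0,-1)\in A(0)$, and $1/2\le\mu_k\le5$. Near each $y_k$, all but finitely many terms of the last sum are affine. Thus the $j$-th component satisfies
$$u_k^j-w_k^j\in\lambda_k\Big(F_k^j(w_k^j)-\frac{\theta\gamma_{j,k}}{s_{k_j}}\chi\Big),\qquad F_k^j=\Omega_jS_0+\sigma_jI+4\tau_{j,k}\partial\ell_j^+,$$
where $\gamma_{j,k}\in[0,1]$. We have $\gamma_{j,k}=1$ when $\eta_k-\xi_j-h_j\langle w_k^j,\chi\rangle$ is positive, and $\gamma_{j,k}=0$ when it is negative.

*Step 1: creating the amplitude.* Since $F_k^j$ is monotone and contains $0$ at $0$, (6.14) gives

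$$\max\{\|u^j_{k+1}\|,\|w_k^j\|\}\le\frac\theta{s_{k_j}}\sum_{i\le k}\rho_i\lambda_i\gamma_{j,i}.\tag{6.19}$$

If $\gamma_{j,i}=0$ for $m_j\le i<k$, the right side is at most $\Theta\theta$. In that case $|h_j\langle w_k^j,\chi\rangle|\le\xi_j/2$.

By (6.11), $\eta_k>2\xi_j$ for $k\le k_j$, and $\eta_k<\xi_j/2$ for $k\ge m_j$. Induction on $k$ therefore shows that
$$\gamma_{j,k}=1\ \ (k\le k_j),\qquad\gamma_{j,k}=0\ \ (k\ge m_j),$$
and that (6.19) is always at most $\Theta\theta$. Summing the recursion over $k<m_j$ gives
$$u^j_{m_j}=\theta'\chi+o(1)\qquad\text{with }\theta\le\theta'\le\Theta\theta.$$
Here and below, $o(1)$ refers to $n_j\to\infty$ with $k_j$ fixed, uniformly over the other stages.

*Step 2: entering the half-space.* Apply Lemma 6.1 to the $j$-th component, with $m=m_j$, $n=n_j$, $S=\Omega_jS_0$ and $\bar u=\theta'\chi$. Then $z_n=\theta'\phi_j$. If $t_n-t_k\ge2\Theta/\Omega_j$, then
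$$\langle z_k,\phi_j\rangle\le\frac{\Theta\theta}{\Omega_j(t_n-t_k)}\le\frac\theta2,$$
so $\ell_j(z_k)\le0$. Using (6.13) and $\sum_{k\le n}\lambda_k^2\le2\sqrt n$, we obtain, for large $n_j$,
$$\|w_n^j-\theta'\phi_j\|\le\Theta\theta(2\delta^2+16\delta)+o(1)\le\theta/4.$$
Hence $\ell_j(w_n)\ge\varepsilon_j\theta/4=\frac94E\lambda_n$. By (6.12), $\|p_{n_j+1}\|\ge2$.

*Step 3: boundedness.* For $k\ge m_j$, (6.14) gives $\|w_k^j\|\le\|u_k^j\|$ and
$$\|u_{k+1}^j\|^2\le\|u_k^j\|^2-2\lambda_k\sigma_j\|w_k^j\|^2-\tfrac34\|u_k^j-w_k^j\|^2\le(1-\lambda_k\sigma_j/4)\|u_k^j\|^2.$$
So there is $m_j'>n_j$, depending only on stage $j$, such that $\|u_k^j\|\le2^{-j}$ for $k\ge m_j'$.

Choose $k_{j+1}>m'_j$ so large that (6.19) keeps the component $j+1$ below $2^{-j-1}$ up to time $m_j'$. Then at each time at most one component $j$ exceeds $2^{-j}$ in norm, and that component is at most $\Theta\theta$. Hence $\{x_k\}$ and $\{y_k\}$ are bounded.

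Add to $A$ the normal cone of a closed ball centered at $0$ whose interior contains all $y_k$. The run is unchanged, (I) and (III) hold, and still $(0,-1)\in A(0)$. If $x(\beta)=(u,\zeta)$, monotonicity gives $(1-\beta\zeta/2)\zeta\ge0$. Thus $\|p(\beta)\|=|\beta\zeta/2|\le1$. ∎

Combining Theorems 4.1, 4.2, 6.1 and 6.2 answers the question.

**Corollary 6.1.** *Fix parameter sequences satisfying Assumption 3.1(II).*

(i) *All runs are dual consistent, for all problems in real Hilbert spaces that satisfy Assumption 3.1, if and only if $a<1/4$.*

(ii) *All runs are dual consistent, for all finite-dimensional problems that satisfy Assumption 3.1, if and only if $a\le1/4$.*

## 7. Conclusions

Under Assumption 3.1, one forward-backward step per penalty parameter reproduces the multiplier estimates of the classical penalty method when $\beta_n=n^a$ with $a<1/4$. No extrapolation with parameters in $[0,1/2]$ extends this guarantee in Hilbert space. In $\mathbb R^N$ the admissible range is larger by an amount of order $1/N$.

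We have not determined the exact threshold in a fixed dimension, and we have treated only power sequences. Our counterexamples are not subdifferentials, so we make no claim that these thresholds are optimal when $A=\partial f$.
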